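# Almost All L-Ensembles Have Small Approximating Circuits, but Only with Negative Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinantal point processes (DPPs) and probabilistic circuits (PCs) both support efficient inference, but the first are hard to express as the second. In particular, Zhang, Holtzen and Van den Broeck (2020) proved that if $B$ is an $n\times n$ matrix with independent uniform entries, then the L-ensemble with kernel $B^TB$ has no probabilistic sentential decision diagram of size below $2^{n-1}$. We ask what it costs to *approximate* this L-ensemble, and find that the answer depends on the signs of the parameters. With high probability, it is within total variation distance $\varepsilon$ of a mixture of $n^{O(1/\varepsilon^2)}$ fully-factorized distributions whose weights may be negative. With non-negative parameters, every decomposable PC needs size $\exp(n^{1/2-\delta})$ to reach a constant error $\varepsilon(\delta)$, and the exponent $1/2$ is optimal. Rescaling $B$ widens the gap to polynomial versus $\exp(n^{1-\delta})$.

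## 1 INTRODUCTION

A tractable probabilistic model restricts how a distribution is written down so that queries become easy. Probabilistic circuits restrict the structure of a computation graph; examples are sum-product networks (SPNs) (Poon and Domingos, 2011) and probabilistic sentential decision diagrams (PSDDs) (Kisa et al., 2014). Determinantal point processes rely instead on linear algebra (Kulesza and Taskar, 2012).

Zhang et al. (2020) began the systematic comparison of the two families. Their strongest barrier concerns typical kernels: a random L-ensemble almost surely has no small PSDD. The proof counts distinct conditional probabilities, and it does not measure how far apart they are. The same paper ends with an experiment that fits mixtures of simple circuits to a random L-ensemble on ten variables. Together, the theorem and the experiment suggest two questions. *Is a random L-ensemble still hard for circuits when a small error is allowed? If so, what are the circuits missing?*

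We show that they are missing subtraction. Table 1 summarizes the results.

| Circuit class | Task | Size |
|---|---|---|
| PSDDs | exact | at least $2^{n-1}$ (Zhang et al., 2020) |
| PSDDs | error $o(1)$ | at most $\exp(O(\sqrt n\log n))$ |
| SPNs, including PSDDs | constant error $\varepsilon(\delta)$ | at least $\exp(n^{1/2-\delta})$ |
| decomposable PCs with negative parameters | any error $\varepsilon>0$ | at most $n^{O(1/\varepsilon^2)}$ |

*Table 1: Circuit sizes for the L-ensemble with kernel $B^TB$, where $B$ is uniform on $[-1,1]^{n\times n}$.*

Section 2 defines the models and reviews earlier work. Section 3 constructs the small circuits, and Section 4 proves that they need negative parameters. Section 5 discusses consequences. Supporting proofs are in the appendix.

## 2 BACKGROUND AND MOTIVATION

### 2.1 PROBABILISTIC REPRESENTATIONS

We identify subsets of $[n]$ with vectors in $\{0,1\}^n$. We write $L_A$ for a principal submatrix, $\|\cdot\|$ for the operator or Euclidean norm, and $\mathrm{TV}$ for total variation distance.

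**Definition 1.** The *L-ensemble* with positive semidefinite kernel $L$ is the distribution $P_L(A)=\det(L_A)/\det(I+L)$. In the *random L-ensemble*, $L=B^TB$, where $B$ is uniform on $[-M,M]^{n\times n}$.

We let $M$ depend on $n$. Throughout, $\gamma\in(0,1/2)$ is fixed and
$$\gamma n^{-1/2}\le M\le n^{1/2-\gamma},\qquad \sigma^2=M^2/3,\qquad \kappa=\sqrt n/M. \tag{1}$$
This includes every constant $M$. *With high probability* (w.h.p.) means with probability $1-o(1)$ over $B$.

**Definition 2.** A *PC* is a directed acyclic graph of weighted sums and products, with leaves $x_i$ and $1-x_i$. It represents the distribution proportional to its output, and its size is its number of edges. It is *decomposable* if the children of each product mention disjoint sets of variables. An *SPN* is a decomposable PC with non-negative weights. A *signed mixture* is a real linear combination of fully-factorized distributions.

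A signed mixture is thus a very simple decomposable PC, with negative parameters only at the root.

### 2.2 MOTIVATING QUESTIONS

Every DPP has a polynomial-size circuit with negative parameters and tractable marginals (Zhang et al., 2021; Agarwal and Bläser, 2024; Broadrick et al., 2024). Those constructions are not decomposable.

Lower bounds for SPNs are known for spanning-tree DPPs (Martens and Medabalimi, 2014). Chattopadhyay et al. (2021) proved strongly exponential monotone bounds for spanning trees of expanders, and exponential bounds for certain full-support perturbations of the spanning-tree polynomial. These arguments use the combinatorics of spanning trees, which a random L-ensemble does not have.

Negative parameters are known to save an exponential factor for exact representations of specially constructed distributions (Loconte et al., 2024; Gonçalves and Zuidberg Dos Mártires, 2026). Under total variation error, Leland and Choi (2025) separated decomposable PCs from those that are also deterministic. None of these results answers the following questions.

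**(Q1)** Can a polynomial-size decomposable PC approximate a random L-ensemble?

**(Q2)** How large must it be if its parameters are non-negative?

### 2.3 THE ABSENT ITEMS

It is convenient to study the items that a sample *omits*. Let $P$ be the law of the complement of a sample from $P_L$. Exchanging the leaves $x_i$ and $1-x_i$ converts circuits for $P_L$ into circuits for $P$. Put
$$K=(I+L)^{-1},\qquad k=\operatorname{tr}K,\qquad p=k/n,\qquad p_i=K_{ii},\qquad G=K/p.$$
Then $P$ is the DPP with marginal kernel $K$: the probability that $x_i=1$ for all $i\in U$ is $\det K_U$. Under $P$, the size $|x|$ has mean $k$ and variance at most $k$ (Kulesza and Taskar, 2012). Let $\nu$ be the fully-factorized distribution with the same marginals $p_i$.

**Lemma 1.** *The following hold w.h.p.*

1. *$k=\Theta(\kappa)$, $\;p\le1-\Omega(1)$, $\;\sigma^2np^2\le1+o(1)$, and $\|K\|_F^2\ge k/3$.*
2. *$\|G_U-I\|\le C\sqrt{|U|\log n/k}$ for every $U$ with $|U|\le k/\log^2n$.*

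In particular, $p_i=(1+o(1))p$ uniformly in $i$. For constant $M$, a sample omits only $\Theta(\sqrt n)$ items.

## 3 SIGNED MIXTURES APPROXIMATE ALMOST ALL L-ENSEMBLES

This section answers (Q1).

**Theorem 1.** *W.h.p., for every $\varepsilon\in(0,1)$ there is a probability distribution $Q$ with $\mathrm{TV}(P_L,Q)\le\varepsilon$ that is a signed mixture of at most $(n+1)^{1+12/\varepsilon^2}$ fully-factorized distributions. Moreover, $Q$ is the square of a signed mixture of at most that size.*

The intuition is geometric. The probability of a set is proportional to the squared volume spanned by its columns of $B$. Exchanging one item for another replaces one height of this parallelepiped, and the heights of two random vectors above a subspace are nearly equal. So the probabilities, although all distinct, vary slowly.

**Definition 3.** Write $x\sim x'$ if $x'$ is obtained from $x$ by exchanging a $1$ and a $0$. The *roughness* of a distribution $F$ on $\{0,1\}^n$ is
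$$\rho(F)=\frac1n\sum_{\{x,x'\}:\,x\sim x'}\Big(\sqrt{F(x)}-\sqrt{F(x')}\Big)^2 .$$

**Lemma 2.** *W.h.p., $\rho(P_L)=\rho(P)\le 3$.*

**Lemma 3.** *For every distribution $F$ and integer $D\ge0$, there is a distribution $Q$ with $\mathrm{TV}(F,Q)\le\sqrt{2\rho(F)/(D+1)}$ that is a signed mixture with at most $(n+1)^{2D+1}$ components. It is also the square of a signed mixture with at most $(n+1)^{D+1}$ components.*

Theorem 1 follows by taking $D=\lfloor6/\varepsilon^2\rfloor$. Lemma 3 uses low-degree truncation, a standard idea (Linial et al., 1993) that Kalai and Kindler (2014) applied to noisy boson sampling. We truncate the square root of $F$, so that the result is a distribution.

*Proof of Lemma 3.* On each slice $\{x:|x|=a\}$, the relation $\sim$ defines the Johnson graph. Its Laplacian has eigenvalues $j(n+1-j)$ for $0\le j\le\min(a,n-a)$. The eigenspaces with $j\le D$ span the restrictions of the polynomials of degree at most $D$ (see Filmus, 2016). All other eigenvalues are at least $(D+1)n/2$.

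Project $u=\sqrt F$ orthogonally onto these polynomials on each slice, and call the result $g$. Then $g\neq0$ and $\|u-g\|^2\le2\rho(F)/(D+1)$. Put $v=g/\|g\|$ and $Q=v^2$. By Cauchy–Schwarz,
$$\mathrm{TV}(F,Q)\le\tfrac12\|u-v\|\,\|u+v\|=\sqrt{1-\langle u,v\rangle^2}=\|u-g\|.$$

On each slice, $Q$ is a polynomial of degree at most $2D$. By invertibility of the Vandermonde matrix, the indicator of a slice is a linear combination of the functions $l^{|x|}$ for $l=1,\dots,n+1$. Hence $Q$ is a linear combination of the functions
$$l^{|x|}\prod_{i\in S}x_i,\qquad 1\le l\le n+1,\quad |S|\le2D.$$
Each is proportional to a fully-factorized distribution. The same argument applies to $v$, with $|S|\le D$. ∎

*Proof of Lemma 2.* Let $B_i$ be the $i$th column of $B$, and let $h_i(A)$ be its distance from the span of the columns in $A$. For $i\notin A$, we have $\det L_{A\cup\{i\}}=h_i(A)^2\det L_A$. Define
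$$\xi_{ij}=\mathbb E_A\big(h_i(A)-h_j(A)\big)^2,$$
where $A$ is drawn from the L-ensemble with columns $i,j$ deleted. The probability under $P_L$ that $i$ and $j$ are both absent is $\det K_{\{i,j\}}\le p_ip_j$. By Lemma 1, w.h.p.
$$\rho(P_L)=\frac1n\sum_{i<j}\det(K_{\{i,j\}})\,\xi_{ij}\le\frac{1+o(1)}{\sigma^2n^2}\sum_{i<j}\xi_{ij}. \tag{2}$$

The law of $A$ does not involve $B_i$ or $B_j$. Fix $A$ and all other columns. Then $h_i^2=B_i^T\Pi B_i$ for an orthogonal projection $\Pi$ of rank $r=n-|A|$. The entries of $B$ have fourth moment less than $3\sigma^4$, so $h_i^2$ has mean $\sigma^2r$ and variance at most $2\sigma^4r$. Since
$$|h_i-\sigma\sqrt r|\le\frac{|h_i^2-\sigma^2r|}{\sigma\sqrt r}, \tag{3}$$
we get $\operatorname{Var}h_i\le2\sigma^2$. Consequently,
$$\bar\xi_{ij}:=\mathbb E\big[\xi_{ij}\mid (B_l)_{l\ne i,j}\big]\le4\sigma^2. \tag{4}$$
Lemma 7 in the appendix shows that the average of $(\xi_{ij}-\bar\xi_{ij})/\sigma^2$ over all pairs tends to zero in probability. So (2) is at most $2+o(1)$ w.h.p. ∎

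## 4 SPNs CANNOT TRACTABLY APPROXIMATE ALMOST ALL L-ENSEMBLES

This section answers (Q2). We do not assume that the SPN is deterministic, is shallow, or respects any variable order.

**Theorem 2.** *For every $\delta>0$ there is a constant $\varepsilon=\varepsilon(\gamma,\delta)>0$ such that the following hold w.h.p.*

1. *Every SPN within total variation distance $\varepsilon$ of $P_L$ has size at least $\exp(\kappa^{1-\delta})$.*
2. *Some PSDD of size $\exp(O(\kappa\log n))$ is within distance $o(1)$ of $P_L$.*

Part 2 is a lookup table. By Chebyshev's inequality, $P(|x|>2k)\le1/k$. Conditioning on $|x|\le2k$ leaves at most $(n+1)^{2k}$ assignments, and an ordered decision tree listing them is a PSDD.

For part 1, we first explain the plan. A small SPN is essentially a mixture of distributions that factor over many small blocks, with no factor very far from $\nu$. We exhibit a statistic that distinguishes $P$ from $\nu$. We then show that no such factored distribution can change the law of this statistic, however its blocks are chosen.

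Since $k=\Theta(\kappa)$ and $\delta$ is arbitrary, it suffices to prove the bound $\exp(k^{1-\delta})$ for $\delta\le1/2$. Set
$$q=k^{\delta/15},\qquad d=\lceil540/(\gamma\delta)\rceil.$$
W.h.p. $k\ge n^{\gamma/2}$, and so $q^d\ge n^{18}$. From now on, constants may depend on $\gamma$ and $\delta$.

### 4.1 SMALL SPNs ARE MIXTURES OF FLAT BLOCK PRODUCTS

**Definition 4.** A *block product* is a distribution $\mu=\bigotimes_b\mu_b$, where $b$ ranges over a partition of $[n]$ into at most $3q$ blocks, each of size at most $n/q$. It is *flat* if $\mu_b\le\exp(k/q^{13})\,\nu_b$ pointwise for every block $b$, where $\nu_b$ is the marginal of $\nu$ on $b$.

**Lemma 4.** *W.h.p., if an SPN of size at most $\exp(k^{1-\delta})$ is within distance $\varepsilon$ of $P$, then some mixture of flat block products, with non-negative weights, is within distance $2\varepsilon+o(1)$ of $P$.*

Different components may use different partitions. The proof starts from a many-factor form of the classical decomposition of monotone circuits (Valiant, 1980; Martens and Medabalimi, 2014).

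### 4.2 LONG CYCLES DETECT THE L-ENSEMBLE

Fix disjoint sets $V_1,\dots,V_d\subseteq[n]$, each of size $\lfloor n/d\rfloor$, and define
$$T(x)=\sum_{i_1\in V_1,\dots,i_d\in V_d}G_{i_1i_2}G_{i_2i_3}\cdots G_{i_di_1}\prod_{a=1}^d(x_{i_a}-p_{i_a}).$$
This statistic is modeled on the signed cycle counts used to test random graphs (Bubeck et al., 2016; Banerjee, 2018). Clearly $\mathbb E_\nu T=0$.

**Lemma 5.** *There are constants $c,C>0$ such that, w.h.p., $|\mathbb E_PT|\ge c$, $\;\mathbb E_PT^2\le C$ and $\mathbb E_\nu T^2\le C$.*

### 4.3 FLAT BLOCK PRODUCTS CANNOT AFFECT LONG CYCLES

The next proposition is the main step. It is deterministic in $B$, so the blocks and their distributions may depend arbitrarily on the kernel.

**Proposition 1.** *Assume the conclusions of Lemma 1. For every flat block product $\mu$, there is a coupling of $x\sim\mu$ and $y\sim\nu$ under which $T(x)-T(y)\to0$ in probability, uniformly in $\mu$.*

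We use two tools. The first is a transportation inequality in the style of Marton (1986) and Bobkov and Götze (1999).

**Lemma 6.** *If $\mu_b\le e^u\nu_b$ with $0<u\le k$, then $\mu_b$ and $\nu_b$ have a coupling with expected Hamming distance at most $2\sqrt{ku}$.*

The second is the matrix Khintchine inequality (see Tropp, 2015, Chapter 4). For fixed $n\times n$ matrices $N_b$ and independent uniform signs $\theta(b)$,
$$\mathbb E\Big\|\sum_b\theta(b)N_b\Big\|^2\le C\log n\sum_b\|N_b\|^2. \tag{5}$$

*Proof of Proposition 1.* In this proof, $\lesssim$ hides a factor $(\log n)^{O(1)}$.

**The coupling.** Apply Lemma 6 independently on each block. Let $e$ equal $x-y$ on the blocks where $x$ and $y$ differ in at most $k/q^5$ places, and let it be zero on the other blocks. By Markov's inequality, $x=y+e$ except with probability at most $3q\cdot2q^{-3/2}=o(1)$. The vector $e\in\{0,\pm1\}^n$ always has at most $3k/q^4$ non-zero entries. It suffices to show that
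$$\mathbb E\big(T(y+e)-T(y)\big)^2=o(1). \tag{6}$$

Put $w_i=y_i-p_i$. For a vector $c$, let $c^b$ be its restriction to block $b$, extended by zero. The pairs $(w^b,e^b)$ are independent across blocks.

**Light vectors.** Let $[c]_a$ be the $n\times n$ diagonal matrix that agrees with $c$ on $V_a$ and is zero elsewhere. Define the multilinear form
$$\Phi(c_1,\dots,c_d)=\operatorname{tr}\big([c_1]_1G\,[c_2]_2G\cdots[c_d]_dG\big),$$
so that $T(y)=\Phi(w,\dots,w)$. We call its arguments *slots* and order them cyclically.

Put $m=\lceil6k/q\rceil$, and call $c$ *light* if $\|c\|_\infty\le1$ and $\|c\|_1\le m$. For light $c,c'$ and $a\ne a'$,
$$\big\|[|c|]_a^{1/2}\,G\,[|c'|]_{a'}^{1/2}\big\|\lesssim q^{-1/2},\qquad \big\|G\,[|c|]_a^{1/2}\big\|^2\le2/p. \tag{7}$$
For indicators of sets of size at most $m$, this follows from Lemma 1(2) and $G^2\preceq G/p$. In general, $|c|$ and $|c'|$ are convex combinations of such indicators, and the squared norms are convex in each of them separately. By (7), each copy of $G$ that lies between two light diagonal factors contributes $\lesssim q^{-1/2}$ to the norm of a product.

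Every restriction of $e$ is light. By the Chernoff bound, all the $w^b$ are light except with probability $n^{-\omega(1)}$. Every quantity below is always at most $n^{O(1)}$, so this exceptional event contributes $n^{-\omega(1)}$ to each expectation. We omit these contributions.

**Decoupling.** Expand $T(y+e)-T(y)$ by multilinearity. In each term, every slot holds $w$ or $e$, and at least one holds $e$. Fix such a term and split every argument into its blocks. Classify the resulting summands by which slots use the same block. This partitions the slots into *groups* $1,\dots,r$, and there are only constantly many classes.

Fix a class. Assign each block independently and uniformly to one of $r$ families $\mathcal B_1,\dots,\mathcal B_r$. The sum over the class is $r^r$ times the average over assignments of
$$S=\sum_{b_1\in\mathcal B_1,\dots,b_r\in\mathcal B_r}\Phi_{b_1,\dots,b_r},$$
where the slots of group $g$ are restricted to block $b_g$. So it suffices to prove $\mathbb ES^2=o(1)$ uniformly over fixed disjoint families.

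Call a group, and each of its slots, *pure* if all its slots hold $w$. Call it *impure* otherwise. Two summands of $S$ that choose different blocks for a pure group are orthogonal. Indeed, the first has mean zero when we average over its block for that group, and the second does not involve that block. Therefore
$$\mathbb ES^2=\sum_{\text{blocks of the pure groups}}\mathbb E(S')^2, \tag{8}$$
where $S'$ is the sum over the blocks of the impure groups.

**Case 1: two consecutive slots are pure.** By cyclic symmetry, suppose they are slots 1 and 2. For each impure group with a single slot, move the sum over its block inside $\Phi$. That slot then holds a restriction of $e$. For each other impure group, apply the triangle inequality in $L^2$.

In (8), a pure group now costs a factor $3q$, and an impure group with at least two slots costs $(3q)^2$. Thus
$$\mathbb ES^2\le(3q)^d\max\mathbb E\,\Phi(c_1,\dots,c_d)^2,$$
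where the maximum is over the resulting terms. For one such term, write
$$\Phi=\sum_{i\in V_1,\,j\in V_2}c_1(i)\,c_2(j)\,G_{ij}N_{ji},\qquad N=G[c_3]_3G\cdots[c_d]_dG.$$
Slots 1 and 2 are pure, so the variables $c_1(i),c_2(j)$ are independent of one another and of $N$. They are centered, with variance at most $2p$. Lemma 1(2) gives $G_{ij}^2\lesssim1/k$. Hence $\mathbb E\Phi^2\lesssim(p^2/k)\,\mathbb E\|N\|_F^2$.

By (7), $\|N\|\lesssim p^{-1}q^{-(d-3)/2}$. One of $c_3,\dots,c_d$ is a restriction of $e$, so $N$ has rank at most $3k/q^4$. It follows that $\mathbb E\Phi^2\lesssim q^{-d-1}$, and $\mathbb ES^2\lesssim1/q$.

**Case 2: no two consecutive slots are pure.** There are then $d'\ge d/2$ impure slots, forming $r'\ge1$ groups. Fix $y$, $e$ and the blocks of the pure groups. We bound $S'$ in two ways. Applying (7) to each summand gives
$$|S'|\lesssim n\,q^{-d/2}\,q^{r'}. \tag{9}$$

For the second bound, choose in each impure group $g$ a *leader*, which is a slot holding $e$. Give every other slot $a$ of that group its own independent uniform signs $\theta_a(b)$. If this slot holds $z\in\{w,e\}$, replace its argument by $\sum_{b\in\mathcal B_g}\theta_a(b)z^b$. Replace the argument of the leader by
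$$\sum_{b\in\mathcal B_g}\Big(\prod_{a\in g,\ a\text{ not the leader}}\theta_a(b)\Big)e^b.$$
Averaging over the signs forces all slots in a group to use the same block. So $S'$ is the expectation over $\theta$ of $\Phi$ at these arguments.

Whatever the signs are, the argument of a leader is bounded entrywise by $|e|\in\{0,1\}^n$. Cut the cyclic product at the leaders. Then $|\Phi|$ is at most $n$ times the product of the norms of $r'$ segments, each of the form
$$[|e|]_a\,G\,[c_{a+1}]_{a+1}\,G\cdots G\,[|e|]_{a'}.$$
A segment depends only on the signs of its interior slots, so the segments are independent.

Suppose a segment has $j$ copies of $G$ and $j'$ signed slots. Expanding it over the blocks of those slots gives at most $(3q)^{j'}$ matrices, each of norm $\lesssim q^{-j/2}$ by (7). Apply (5) once for each signed slot. The expected norm of the segment is then $\lesssim q^{(j'-j)/2}$. Over all segments, the numbers $j$ sum to $d$ and the numbers $j'$ sum to $d'-r'$. Hence
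$$|S'|\lesssim n\,q^{-d/2}\,q^{(d'-r')/2}. \tag{10}$$

We have $\min\{r',(d'-r')/2\}\le d'/3$, and (8) has at most $(3q)^{d-d'}$ terms. Combining (8), (9) and (10),
$$\mathbb ES^2\lesssim q^{d-d'}\cdot n^2q^{-d+2d'/3}=n^2q^{-d'/3}\le n^2q^{-d/6}\le1/n.$$
Both cases give $\mathbb ES^2=o(1)$, which proves (6). ∎

We can now finish the lower bound.

*Proof of Theorem 2(1).* Let $T_H$ be $T$ clipped to $[-H,H]$. Then $|T-T_H|\le T^2/H$. By Lemma 5, a sufficiently large constant $H$ gives
$$|\mathbb E_PT_H-\mathbb E_\nu T_H|\ge c/2.$$
Suppose an SPN of size at most $\exp(k^{1-\delta})$ is within distance $\varepsilon$ of $P$, and let $Q'$ be the mixture from Lemma 4. Applying Proposition 1 to each component gives $\mathbb E_{Q'}T_H=\mathbb E_\nu T_H+o(1)$. Therefore
$$c/2\le2H\cdot\mathrm{TV}(P,Q')+o(1)\le4H\varepsilon+o(1).$$
This is false for $\varepsilon=c/(16H)$ and large $n$. ∎

## 5 PERSPECTIVES

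The results have three further consequences.

1. **The scale of $B$ matters.** The exact PSDD lower bound is the same for every $M$, but the cost of approximation is not. At $M=n^{-1/2}$, SPNs need size $\exp(n^{1-\delta})$, while signed mixtures remain polynomial.

2. **The lower end of the range (1) is a threshold.** Suppose $M\sqrt n\to0$. The equality in (2) and the bound (4) give $\mathbb E\rho(P_L)\le2\sigma^2n\to0$. Lemma 3 with $D=0$ then gives error $o(1)$ using a distribution that depends only on $|x|$. Such a distribution has a PSDD of size $O(n^2)$.

3. **Richer mixture components do not replace negative weights.** Zhang et al. (2020) compared mixtures of fully-factorized distributions with mixtures of L-ensembles whose kernels are diagonal plus rank one. Both kinds of component have polynomial-size SPNs. So both kinds of mixture need $\exp(\kappa^{1-\delta})/\mathrm{poly}(n)$ components to reach the error in Theorem 2. Polynomially many fully-factorized components suffice once the weights may be negative.

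Two questions are left open here. The error in Theorem 2 depends on $\delta$, and we do not know whether a single constant error forces size $\exp(\kappa^{1-o(1)})$. We also do not know whether the exponent $O(1/\varepsilon^2)$ in Theorem 1 can be reduced to $O(\log(1/\varepsilon))$.

## APPENDIX: LEMMAS AND PROOFS

### A.1 THE RANDOM KERNEL

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Let $v$ have independent centered coordinates with variance $\sigma^2$ and subgaussian norm $O(\sigma)$. For a fixed matrix $R$ and $t>0$,
$$\Pr\Big(|v^TRv-\sigma^2\operatorname{tr}R|>C\sigma^2\big(\|R\|_F\sqrt t+\|R\|t\big)\Big)\le2e^{-t}. \tag{11}$$
In particular, every fixed moment of $(v^TRv-\sigma^2\operatorname{tr}R)/(\sigma^2\|R\|_F)$ is bounded.

*Proof of Lemma 1.* For $U\subseteq[n]$ of size $r$, let $B_{\cdot U}$ consist of the columns in $U$, and put
$$R^U=\Big(I+\sum_{j\notin U}B_jB_j^T\Big)^{-1}.$$
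The Schur complement formula gives $(K_U)^{-1}=I+B_{\cdot U}^TR^UB_{\cdot U}$. The matrix $R^\emptyset$ has the same spectrum as $K$. The difference $R^U-R^\emptyset$ is positive semidefinite, with rank at most $r$ and norm at most 1. Hence
$$k\le\operatorname{tr}R^U\le k+r,\qquad \big|\,\|R^U\|_F-\|K\|_F\big|\le\sqrt r,\qquad \|K\|_F^2\le k.$$

The matrix $R^U$ is independent of $B_{\cdot U}$. Apply (11) with $t=10r\log n$ to $v=B_{\cdot U}z$, for $z$ in a $1/4$-net of the unit sphere of size at most $9^r$. A union bound shows that w.h.p., for all $U$,
$$\big\|(K_U)^{-1}-(1+\sigma^2k)I\big\|\le C\sigma^2\big(\sqrt{kr\log n}+r\log n\big). \tag{12}$$

Taking $r=1$ and summing the $K_{ii}$ gives $k\ge n/(1+C\sigma^2(k+\log n))$. By (1), this forces $k=\Omega(\kappa)$.

Put $p_*=1/(1+\sigma^2k)$. For $r\le k/\log^2n$, inequality (12) now says that
$$K_U=p_*(I+\Delta)^{-1},\qquad\|\Delta\|=O\big(\sqrt{r\log n/k}\big)=o(1). \tag{13}$$
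Averaging the case $r=1$ gives $p=p_*(1+O(\sqrt{\log n/k}))$. Part 2 follows, and so does
$$k(1+\sigma^2k)=(1+o(1))\,n. \tag{14}$$
Since $\sigma^2n\ge\gamma^2/3$, equation (14) gives $\sigma^2k=\Omega(1)$. It follows that $k=\Theta(\kappa)$, that $p\le1-\Omega(1)$, and that $\sigma^2np^2=\sigma^2k^2/n\le1+o(1)$.

Finally, apply (14) to $\sqrt2B$. The number $k'=\operatorname{tr}(I+2L)^{-1}$ satisfies $k'(1+2\sigma^2k')=(1+o(1))n$. If $k'\le2k/3$, the left side would be at most $\frac89k(1+\sigma^2k)$, contradicting (14). Each eigenvalue $\lambda\in[0,1]$ of $K$ contributes $\lambda/(2-\lambda)\le(\lambda+\lambda^2)/2$ to $k'$. So $2k/3\le(k+\|K\|_F^2)/2$, which gives $\|K\|_F^2\ge k/3$. ∎

The next lemma completes the proof of Lemma 2.

**Lemma 7.** *The average of $(\xi_{ij}-\bar\xi_{ij})/\sigma^2$ over $i<j$ tends to zero in probability.*

*Proof.* By (3) and (11), every fixed moment of $(h_i(A)-h_j(A))/\sigma$ is bounded whenever $A$ is chosen without using columns $i,j$. We first show that deleting one further column $l$ from the ensemble that defines $\xi_{ij}$ changes $\xi_{ij}$ by $o(\sigma^2)$ in $L^2$. The argument applies equally if a bounded number of columns have already been deleted.

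Let $A$ and $A'$ be samples before and after deleting $l$. The law of $A\setminus\{l\}$ is the law of $A'$ reweighted by $1+h_l(A')^2$. Let $U$ be the set of all deleted columns, including $i,j,l$, and condition on the columns outside $U$. Then $n-|A'|$ has mean $t=\operatorname{tr}R^U\ge k$ and variance at most $t$. Together with the variance bound for $h_l^2$ from Section 3, this gives
$$\mathbb E_{B_l,A'}\left|\frac{1+h_l(A')^2}{1+\sigma^2t}-1\right|\le\frac3{\sqrt t}.$$
As $k\to\infty$ in probability, we can couple the samples, without using $B_i$ or $B_j$, so that $A\setminus\{l\}=A'$ with probability $1-o(1)$.

On this event, $0\le h_i(A')^2-h_i(A)^2\le\langle B_i,v\rangle^2$ for a unit vector $v$ independent of $B_i$. Also $h_i(A')/\sigma\to\infty$ in probability. Thus $(h_i(A)-h_i(A'))/\sigma\to0$ in probability, and likewise for $j$. The moment bounds and Jensen's inequality give the claimed $L^2$ estimate.

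Now take disjoint pairs $\{i,j\}$ and $\{i',j'\}$. Up to $o(\sigma^2)$ in $L^2$, we may compute both $\xi_{ij}-\bar\xi_{ij}$ and $\xi_{i'j'}-\bar\xi_{i'j'}$ from the ensemble with all four columns deleted. Given the other $n-4$ columns, the resulting variables are independent and centered. So the original variables have covariance $o(\sigma^4)$. Each has mean zero and variance $O(\sigma^4)$, and Chebyshev's inequality finishes the proof. ∎

### A.2 THE CYCLE STATISTIC

Put $\alpha=p_*^2\sigma^2\|K\|_F/p$. By Lemma 1 and its proof, w.h.p. $\alpha=\Theta(k^{-1/2})$, and hence $p\alpha^2=\Theta(1/n)$. Let $Z$ be the matrix with zero diagonal and off-diagonal entries $-G_{ij}/\alpha$. Let $\Gamma_r$ be a symmetric $r\times r$ matrix with zero diagonal and independent standard Gaussian entries above it.

**Lemma 8.** *Fix $r$ and a polynomial $f$ in the entries of an $r\times r$ matrix. Let $\mathcal U$ be a non-random family of $\Omega(n^r)$ ordered $r$-tuples of distinct indices. The average of $f(Z_U)$ over $U\in\mathcal U$ tends to $\mathbb Ef(\Gamma_r)$ in probability.*

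*Proof.* Define a matrix $W^U$, indexed by $U$, with zero diagonal and off-diagonal entries
$$W^U_{ij}=\frac{B_i^TR^UB_j}{\sigma^2\|R^U\|_F}.$$
By (11), these entries have bounded moments of every order. In (13), $\Delta_{ij}=p_*B_i^TR^UB_j$ for $i\ne j$, and $(I+\Delta)^{-1}=I-\Delta+O(\|\Delta\|^2)$. So w.h.p., uniformly in $U$,
$$Z_U=W^U+O(\log n/\sqrt k),\qquad Z_U=O(\sqrt{\log n}). \tag{15}$$
It therefore suffices to average $f(W^U)$.

We claim that $W^U\to\Gamma_r$ in distribution. Condition on $R^U$ and reveal the columns in $U$ one at a time. The entries revealed with column $i$ are $\langle B_i/\sigma,v_j\rangle$ for the earlier indices $j$, where $v_j=R^UB_j/(\sigma\|R^U\|_F)$.

We have $\|R^U\|\le1$, and $\|R^U\|_F\ge n^{\Omega(1)}$ w.h.p. By (11), the $v_j$ are asymptotically orthonormal in probability. By subgaussian tail bounds, their largest coordinates tend to zero in probability. Lindeberg's theorem shows that the conditional law of the new entries tends to a standard Gaussian law. This proves the claim.

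For disjoint $U,U'$, apply the claim to $U\cup U'$. By (15), $(W^U,W^{U'})$ converges to two independent copies of $\Gamma_r$. The moment bounds give $\mathbb Ef(W^U)\to\mathbb Ef(\Gamma_r)$ and $\operatorname{Cov}(f(W^U),f(W^{U'}))\to0$. These limits are uniform because the columns are exchangeable. Only an $O(1/n)$ fraction of pairs of tuples intersect, so Chebyshev's inequality applies. ∎

*Proof of Lemma 5.* Put $w_i=x_i-p_i$ and $w_U=\prod_{i\in U}w_i$. Expanding the product and using the marginals of $P$ gives
$$\mathbb E_Pw_U=\det\big(K_U-\operatorname{diag}(p_i)_{i\in U}\big)=(-p\alpha)^{|U|}\det Z_U. \tag{16}$$
For a $d\times d$ matrix $N$, write $\operatorname{cyc}(N)=N_{12}N_{23}\cdots N_{d1}$. Then $T=(-\alpha)^d\sum_U\operatorname{cyc}(Z_U)w_U$, where $U$ ranges over $V_1\times\dots\times V_d$. Hence
$$\mathbb E_PT=(p\alpha^2)^d\sum_U\operatorname{cyc}(Z_U)\det Z_U,\qquad \mathbb E_\nu T^2\le(2p\alpha^2)^d\sum_U\operatorname{cyc}(Z_U)^2.$$

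A permutation contributes to $\mathbb E[\operatorname{cyc}(\Gamma_d)\det\Gamma_d]$ only if it uses all $d$ edges of the cycle. Only the two orientations of the cycle do so, and the expectation is $2(-1)^{d-1}$. Since $p\alpha^2=\Theta(1/n)$, Lemma 8 gives $|\mathbb E_PT|=\Omega(1)$ and $\mathbb E_\nu T^2=O(1)$.

For $\mathbb E_PT^2$, consider tuples $U,U'$ that agree in exactly $s$ positions. Use $w_i^2=p_i(1-p_i)+(1-2p_i)w_i$, identity (16), and $\alpha\le1$. The contribution of this pair is at most
$$C(p\alpha^2)^{2d-s}\sum_{J\subseteq U\cap U'}\big|\operatorname{cyc}(Z_U)\operatorname{cyc}(Z_{U'})\det Z_{(U\triangle U')\cup J}\big|.$$
For a fixed set of agreeing positions, the pairs $(U,U')$ form a family of $\Theta(n^{2d-s})$ tuples of $2d-s$ distinct indices. Bound each absolute value $|t|$ by $1+t^2$ and apply Lemma 8. The total is $O(1)$. ∎

### A.3 FROM SPNs TO FLAT BLOCK PRODUCTS

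We first show that $P$ is not too far from $\nu$.

**Lemma 9.** *W.h.p., $\mathrm{KL}(P\,\|\,\nu)=O(\log n)$.*

*Proof.* Among fully-factorized distributions, $\nu$ minimizes $\mathrm{KL}(P\|\cdot)$. So we may replace it by the one with all marginals equal to $p$. Let $P_a$ be $P$ conditioned on $|x|=a$, and let $\pi_a$ be uniform on that slice. By the chain rule, the divergence is
$$\sum_aP(|x|=a)\,\mathrm{KL}(P_a\|\pi_a)+\mathrm{KL}\big(\text{law of }|x|\;\big\|\;\mathrm{Bin}(n,p)\big).$$
The logarithmic Sobolev inequality of Lee and Yau (1998) gives $\mathrm{KL}(F\|\pi_a)\le C\rho(F)\log n$ for every distribution $F$ on a slice. So the first term is at most $C\rho(P)\log n$, which is $O(\log n)$ by Lemma 2.

The binomial probability of $a$ is at least $(n+1)^{-1}\exp\big(-(a-k)^2/(k(1-p))\big)$. Since $\operatorname{Var}|x|\le k$, the second term is at most $\log(n+1)+1/(1-p)$. ∎

*Proof of Lemma 4.* Let the SPN have size $s$ and represent $Q$. By inserting factors $x_i+(1-x_i)$, arrange that the root mentions all variables and that the children of each sum mention the same variables. Make all products binary. The size is now $O(sn)$.

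A *parse tree* starts at the root, and keeps one child of each sum and both children of each product that it reaches. It has one leaf for each variable. The output of the SPN is the sum, over parse trees, of the product of their weights and leaves.

Traverse a parse tree from the bottom up. Cut above a node as soon as more than $n/(2q)$ leaves below it have not yet been cut off. There are fewer than $2q$ cuts, and each resulting piece has at most $n/q$ variable leaves.

Group the parse trees by their set of cut nodes. The variable sets of these nodes are distinct, and any two are nested or disjoint. They therefore determine the variables of each piece and the cut nodes on its boundary. Whether the rule makes a cut within a piece depends only on that piece. So the trees in a group are obtained by choosing the pieces independently, and their sum is a product of non-negative functions of disjoint blocks. After normalization,
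$$Q=\sum_{z=1}^J\lambda_z\mu^z,\qquad J\le(Csn)^{2q},$$
where $\lambda$ is a probability vector and each $\mu^z$ is a block product.

It remains to make the components flat. Draw $z\sim\lambda$ and then $x\sim\mu^z$, and consider three events.

- $\lambda_z<1/(nJ)$. This has probability at most $1/n$.
- Some block has $\mu^z_b(x_b)<\nu_b(x_b)/n$. This has probability at most $3q/n$.
- $x$ lies in $\mathcal A=\{x:Q(x)>e^{\log^2n}\nu(x)\}$. Here $\nu(\mathcal A)\le e^{-\log^2n}$, so $P(\mathcal A)\le(\mathrm{KL}(P\|\nu)+\log2)/\log^2n=o(1)$ by Lemma 9. This event therefore has probability at most $\varepsilon+o(1)$.

Outside these events, $\mu^z(x)/\nu(x)\le nJe^{\log^2n}$, and every block satisfies
$$\mu_b^z(x_b)/\nu_b(x_b)\le\Lambda:=Jn^{1+3q}e^{\log^2n}.$$
Whenever a block violates this inequality, replace $x_b$ by a fresh sample from $\nu_b$. This changes $x$ with probability at most $\varepsilon+o(1)$. Each component remains a block product, and its factors are now at most $(\Lambda+1)\nu_b$. Finally,
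$$\log(\Lambda+1)=O(qk^{1-\delta})=O(k/q^{14})\le k/q^{13}$$
for large $n$. So the components are flat, and their mixture is within $2\varepsilon+o(1)$ of $P$. ∎

*Proof of Lemma 6.* Let $f$ be 1-Lipschitz for Hamming distance, with $\mathbb E_{\nu_b}f=0$. Its Doob martingale under $\nu_b$ has increments bounded by 1, with conditional variances at most $p_i$. So $\mathbb E_{\nu_b}e^{tf}\le e^{t^2k}$ for $0<t\le1$. By Jensen's inequality,
$$t\,\mathbb E_{\mu_b}f\le\log\mathbb E_{\mu_b}e^{tf}\le u+t^2k.$$
Taking $t=\sqrt{u/k}$ gives $\mathbb E_{\mu_b}f\le2\sqrt{ku}$. Kantorovich duality gives the coupling. ∎
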